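# Min Versus Sum: Nearly Tight Bounds for Node IDs and Cycle Detection in Directed Multigraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Egressy et al. showed that ego IDs, port numbering and reverse message passing let a graph neural network (GNN) compute unique node IDs, and hence detect directed subgraph patterns. Their proof aggregates with a minimum, whereas their main model, Multi-GIN, aggregates with a sum. This paper determines what the difference costs. We consider deterministic networks that must be correct on every loopless directed multigraph with at most $m$ edges, under every port numbering and without further input features.

For fixed $k\ge 6$ and $L\ge k$ layers, detecting directed $k$-cycles through the ego node with exact integer sums takes aggregates of $\tilde\Theta(m^{1/(L-k+1)})$ bits. In contrast, $O(\log m)$ bits and $k$ layers suffice if $k\le5$, or if a minimum is also available. The trade-off extends to all finite, associative and commutative aggregators. We assign each one a *height*, which is $1$ for a sum and $q$ for a minimum over $q$ values, and show that the optimal product of bits and height is $\tilde\Theta(m^{1/(L-k+1)})$. An analogous trade-off holds for computing unique node IDs.

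## 1 Introduction

Money laundering leaves traces in transaction networks, such as directed cycles and scatter-gather patterns. Standard message-passing GNNs cannot detect these. Egressy et al. (2024) remedy this by combining ego IDs, two-sided port numbers and reverse message passing. Their Theorem 4.4 shows that the combination can give every node of a connected graph a unique ID. Their Corollary 4.4.1 concludes that GIN with these adaptations, called Multi-GIN, can detect any directed pattern.

The ID assignment is a breadth-first search. Every node that has an ID proposes IDs to its neighbors, and each neighbor accepts the *smallest* proposal. GIN has no minimum. A sum of one-hot vectors can simulate one, so the corollary holds when width is free. But one-hot vectors grow polynomially with the neighborhood, and transaction networks contain accounts of very high degree.

It is natural to hope that the minimum is only a convenience of the proof. A narrow sum network might compute IDs in some other way, or find cycles without computing IDs at all. We show that, at fixed depth, neither is possible in the worst case.

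**Our contributions.** All results concern deterministic networks on loopless multigraphs with at most $m$ edges. The only inputs are the ego ID and an arbitrary port numbering. Aggregators are finite, associative and commutative, except in Corollary 5.3.

(1) We prove nearly tight bounds for assigning unique IDs within a fixed distance $D\ge2$ of the ego. With $L\ge D$ layers, the optimal product of aggregated bits and aggregator height is $\tilde\Theta(m^{1/(L-D+1)})$.

(2) We prove the corresponding bound $\tilde\Theta(m^{1/(L-k+1)})$ for detecting directed $k$-cycles, for every fixed $k\ge6$ and $L\ge k$. Both bounds are attained for every division of the product into bits and height.

(3) We show that length six is the exact threshold. Sums of $O(\log m)$ bits solve ten of the eleven synthetic tasks of Egressy et al. The eleventh is 6-cycle detection, for which six layers of sums need nearly $m$ bits.

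(4) We show that unlimited precision does not remove the obstacle. Sum-aggregating ReLU networks of fixed depth with arbitrary real weights need $m^{\Omega(1)}$ parameters to detect 6-cycles.

## 2 Related Work

Port numbers were brought to GNNs by Sato et al. (2019), and ego IDs by You et al. (2021). Ganesan (2026) studies which of the three adaptations, and how many layers, particular tasks require. His lower bounds concern networks that lack an adaptation or have too few layers. Ours apply when all three adaptations are present and the depth is sufficient.

Xu et al. (2019) showed that sums distinguish more multisets than maxima, and Corso et al. (2020) combine several aggregators in PNA. Rosenbluth et al. (2023) proved that a fixed ReLU sum network cannot approximate a maximum on all inputs. Soeteman et al. (2026) compare sum and max networks when node IDs are given. Ong and Veličković (2022) proposed viewing aggregators as commutative monoids, and we adopt that view. Our bounds are quantitative, and they allow arbitrary message and update functions that depend on the graph size.

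Loukas (2020), Aamand et al. (2022) and Cui et al. (2026) derive GNN lower bounds from communication complexity. Counting transmitted bits cannot give our results, since a network with a minimum solves our tasks with $O(\log m)$-bit messages. In distributed computing, where a node reads each message separately, Fraigniaud et al. (2001) study ID assignment from a leader. Fraigniaud and Olivetti (2017) detect fixed-length cycles through a given edge in constantly many rounds when IDs are given.

Closest to our technique is work on finding an element of a hidden set with few rounds of linear queries (Assadi et al. 2021; Chakrabarti and Stoeckl 2021). We borrow the digit-by-digit search used there. We also borrow Chakrabarti and Stoeckl's idea of eliminating a round by finding disjoint blocks with equal sums. Over the integers they obtain the blocks from sunflowers and handle two rounds, with divisibility of block sizes as the obstacle to more. We need blocks of a prescribed size, and we need them in monoids, where the core of a sunflower cannot be subtracted. Lemma 4.3 provides both.

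We also use the spread lemma (Alweiss et al. 2021; Frankston et al. 2021), the squared Vandermonde determinants with which Brand et al. (2018) separate paths from walks, and an edge-crossing argument in the tradition of Angluin (1980).

## 3 Background

### 3.1 Graphs and Tasks

An input is a loopless directed multigraph with at most $m$ edges, an ego node $r$, and a port numbering. Each node numbers its distinct incoming neighbors $1,2,\dots$, and separately numbers its distinct outgoing neighbors. An edge $(u,v)$ carries the number that $v$ gives to $u$ and the number that $u$ gives to $v$. Distances ignore edge directions.

A network **assigns unique IDs within distance $D$** if, on every input, the nodes within distance $D$ of $r$ have pairwise different final states. It **detects $k$-cycles** if the final state of $r$ determines whether $r$ lies on a directed cycle with exactly $k$ distinct nodes.

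We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and $\tilde\Theta$ hides powers of $\log m$ and factors depending only on $k$ or $D$.

### 3.2 Message Passing Neural Networks

Initially $h^{(0)}(v)=\mathbf 1[v=r]$, and $h^{(0)}(e)$ is the pair of port numbers of $e$. For each edge $e=(u,v)$ and each node $v$, layer $t$ computes

$$
\begin{aligned}
h^{(t)}(e)&=\mathrm{Edge}^{(t)}\big(h^{(t-1)}(u),h^{(t-1)}(e),h^{(t-1)}(v)\big),\\
a_{in}^{(t)}(v)&=\sum_{e\text{ into }v}\mathrm{Msg}_{in}^{(t)}\big(h^{(t)}(e)\big),\qquad
a_{out}^{(t)}(v)=\sum_{e\text{ out of }v}\mathrm{Msg}_{out}^{(t)}\big(h^{(t)}(e)\big),\\
h^{(t)}(v)&=\mathrm{Update}^{(t)}\big(h^{(t-1)}(v),a_{in}^{(t)}(v),a_{out}^{(t)}(v)\big).
\end{aligned}
$$

This includes the three adaptations and edge updates. The functions are deterministic but otherwise arbitrary, and they may depend on $m$. Node and edge states may have any size. Only the aggregation is restricted.

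### 3.3 Aggregators

Each sum above is taken in a finite commutative monoid $(M,+)$, called the *aggregator*. It may vary with the layer and the direction.

Write $x\mid y$ if $y=x+z$ for some $z\in M$. This relation is transitive. A *chain* is a sequence $x_1,\dots,x_s$ with

$$x_i\nmid x_1+\dots+x_{i-1}\qquad\text{for all }i\ge2.$$

The *height* of $M$ is the greatest length of a chain. For integers $b,\eta\ge1$, a network has **capacity $b$** and **height $\eta$** if each of its aggregators has at most $2^b$ elements and height at most $\eta$.

**Sums.** Up to $m$ vectors of $w$ integers with $p$ bits can be added exactly in a group $\mathbb Z_P^w$ with $\log P=p+O(\log m)$. Every group has height $1$. A *sum network* uses only such aggregators.

**Minima.** A minimum over $q$ values has height $q$. Conversely, any aggregator of height $q$ can select among $q$ priorities. Given the sum of a nonempty subset of a chain, the largest index in the subset is the largest $i$ for which $x_i$ divides that sum.

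**Products.** Running aggregators of heights $\eta$ and $\eta'$ side by side gives height at most $\eta+\eta'-1$. Indeed, every term of a chain after the first fails to divide in some coordinate. The terms that fail in a given coordinate, preceded by the first term, form a chain in that coordinate.

## 4 Methods

We treat the tasks in order of difficulty. The hard graphs are described in Appendix A, and all proofs are in Appendix B.

### 4.1 Patterns Close to the Ego

In each direction, all proposals that a node receives from the ego are equal. It can therefore recover the proposal by dividing their sum by their number. So the ego's neighbors obtain IDs cheaply, and many patterns need no other IDs.

**Proposition 4.1.** *Sum networks of capacity $O(\log m)$ with at most five layers solve the following tasks at the ego:*

- *thresholds on degree-in, degree-out, fan-in and fan-out;*
- *detection of $k$-cycles for $2\le k\le5$, using $k$ layers;*
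- *being the sink of a scatter-gather pattern with at least two intermediate nodes;*
- *being a sink of a directed $K_{2,2}$.*

### 4.2 Unique Node IDs

At distance two, a node may receive many different proposals, hidden among edges that carry none. A minimum selects one at once. With sums, the node can search its ports over several layers. The next theorem shows that combining these two methods is essentially optimal.

**Theorem 4.2.** *Let $L\ge D\ge2$, $m\ge8$ and $R=L-D+1$.*

*(a) If an $L$-layer network of capacity $b$ and height $\eta$ assigns unique IDs within distance $D$, then, for an absolute constant $c>0$,*
$$b\,\eta\ \ge\ c\,\frac{(m/D)^{1/R}}{\log^2m}.$$

*(b) For every $\eta\in[m]$, there is such a network of height $\eta$ and capacity $O_D(\lceil m^{1/R}/\eta\rceil\log m)$.*

For (a), we attach two nodes to the ego through disjoint sets of ports. In each layer we group the ports into larger blocks that the aggregator cannot tell apart, and we let both sets be unions of equally many blocks. The following lemma supplies the blocks. It is essential that their size $\tau$ does not depend on the messages.

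**Lemma 4.3.** *For all integers $\beta,\eta,q\ge1$ there are integers $1\le\tau\le Q$, with $Q=O(\beta\eta q\log(2\beta\eta q))$, such that the following holds. Let $M$ be a commutative monoid with at most $2^\beta$ elements and height at most $\eta$. Let $f:X\to M$, where $|X|=QK\le2^{q-3}$ for an integer $K\ge1$. Then $X$ has $K$ pairwise disjoint subsets of size exactly $\tau$ on which $f$ has the same sum.*

### 4.3 Directed Cycles

Consider a closed walk $r,v_1,\dots,v_5,r$. To accept it as a cycle, a network has to rule out $v_2=v_4$. These two nodes need not be adjacent to the ego or to each other. The node $v_3$ cannot compare them by port number, since its incoming and outgoing numberings are unrelated. Six is the first length at which such a pair occurs.

**Theorem 4.4.** *Let $k\ge6$ and $m\ge5k$. No network with fewer than $k$ layers detects $k$-cycles. For $L\ge k$, put $R=L-k+1$.*

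*(a) If an $L$-layer network of capacity $b$ and height $\eta$ detects $k$-cycles, then, for an absolute constant $c>0$,*
$$b\,\eta\ \ge\ c\,\frac{m^{1/R}}{\log^2m}.$$

*(b) For every $\eta\in[m]$, there is such a network of height $\eta$ and capacity $O_k(\lceil m^{1/R}/\eta\rceil\log m)$. With a minimum alongside sums, $k$ layers and capacity $O_k(\log m)$ suffice.*

The lower bounds of both theorems already hold on connected graphs without parallel edges.

## 5 Results for Standard Architectures

Setting $\eta=1$ gives the cost of using sums, as Multi-GIN does.

**Corollary 5.1.** *For fixed $k\ge6$ and any $L\ge k$, the least capacity of an $L$-layer sum network that detects $k$-cycles is $\tilde\Theta(m^{1/(L-k+1)})$. For polylogarithmic capacity, $\Theta(\log m/\log\log m)$ layers are necessary and sufficient.*

| Task | Aggregation | Layers | Capacity |
|---|---|---|---|
| 5-cycle | sum | $5$ | $O(\log m)$ |
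| 6-cycle | sum | $6$ | $\tilde\Theta(m)$ |
| 6-cycle | sum | $7$ | $\tilde\Theta(\sqrt m)$ |
| 6-cycle | best of height $\eta$ | $L\ge6$ | $\tilde\Theta(\lceil m^{1/(L-5)}/\eta\rceil)$ |
| 6-cycle | min and sum | $6$ | $O(\log m)$ |

PNA also has minima and maxima. Their benefit is limited by their precision.

**Corollary 5.2.** *In the setting of Theorem 4.4(a), suppose each aggregate has at most $w$ coordinates, each a sum, minimum or maximum of $p$-bit integers. Then $w2^p=\Omega(m^{1/R}/\log^3m)$.*

One real number can encode a whole set of ports, so exact real arithmetic might seem to avoid these bounds. A small ReLU network cannot take advantage of this.

**Corollary 5.3.** *Fix $L\ge k\ge6$ and $d$. Suppose that $\mathrm{Edge}$, $\mathrm{Msg}$ and $\mathrm{Update}$ are ReLU multi-layer perceptrons of depth at most $d$ with arbitrary real weights, and that aggregation is exact real summation. If such an $L$-layer network detects $k$-cycles, it has $m^{\Omega(1)}$ parameters.*

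In Table 1 of Egressy et al., the 6-cycle is the only task on which the six-layer Multi-GIN scores below 90%. Our threshold singles out the same task. We do not claim that it explains the score, since their graphs have small degrees and the score rises with more training data.

## 6 Conclusion

For deterministic networks with worst-case port numbers, the selection step in the ID assignment of Egressy et al. is unavoidable. At fixed depth and capacity $m^{o(1)}$, assigning IDs beyond the ego's neighbors requires an aggregator of polynomial height. So does detecting cycles of any fixed length from six on. We have determined the trade-off between depth, capacity and height up to logarithmic factors.

The lower bounds do not cover random features, random port numberings, or input features that already identify nodes. They also do not cover rounded floating-point addition, which is not associative. The upper bounds limit the size of the aggregates rather than the size of the perceptrons, and they use messages that depend on both endpoints of an edge. Future work could classify all patterns that narrow sum networks detect.

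## Appendix A: The Hard Examples

Fix $D,\ell,N\ge2$ and disjoint nonempty sets $S,S'\subseteq[N]$. We build two graphs $G^0$ and $G^1$. Each has three *terminals*: the ego $r$ and two *hubs* $u,u'$.

**Arms.** An arm is a directed path with $D$ edges and new inner nodes. For each $p\in[N]$, add the following arms of index $p$, where each $*$ is a new leaf.

| Case | Arms of index $p$ |
|---|---|
| $p\in S$ | $r\leadsto u$ and $*\leadsto u'$ |
| $p\in S'$ | $r\leadsto u'$ and $*\leadsto u$ |
| otherwise | $r\leadsto *$, $\ *\leadsto u$ and $*\leadsto u'$ |

For each of these arms, also add a reversed copy on the same terminals, with all other nodes new. Every terminal now has exactly one incoming and one outgoing arm of index $p$. It gives both the port number $p$. An arm is *linked* if both ends are terminals, and *loose* otherwise.

**Ears.** Add two directed paths with $\ell$ edges and new inner nodes. In $G^0$ they are closed, running from $u$ to $u$ and from $u'$ to $u'$. In $G^1$ they run from $u$ to $u'$ and from $u'$ to $u$. The hubs give the ears the port number $N+1$. All remaining port numbers are $1$.

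Both graphs are connected, have no loops or parallel edges, and have at most $6DN+2\ell$ edges. The hubs are at distance $D$ from $r$. The port numbering is the one induced by timestamps if arms of index $p$ have time $p$ and ears have time $N+1$.

**Locality.** Consider an arm or ear with $\lambda$ edges, and regard the states at its terminal ends as given. Information crosses at most one edge per layer. Hence the message that the path delivers to a terminal end in layer $t$ is determined by the following data:

- the states of that terminal before layer $t$;
- the directions and port numbers of the $\min(t,\lambda)$ edges nearest to that end;
- if $t\ge\lambda$, whether the far end is a leaf, and if it is not, its states in layers up to $t-\lambda$.

## Appendix B: Proofs

### B.1 Proof of Lemma 4.3

A random set $A$ is *$\kappa$-spread* if $\Pr[E\subseteq A]\le\kappa^{-|E|}$ for every set $E$. We use the following form of the spread lemma.

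**Spread lemma** (Mossel et al. 2022, Theorem 1.2). *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal A$ be a family of sets of size at most $t$, where $t\ge2$, that supports a $\kappa$-spread distribution with $\kappa>1$. Keep each element of the ground set independently with probability $\pi\ge C_0(\log t)/\kappa$. Then the kept set contains a member of $\mathcal A$ with probability at least $0.9$.*

Put
$$a=2\beta,\quad s=32\eta q,\quad t=4as,\quad \tau=4t-2a,\quad Q=\lceil32C_0\,t\log t\rceil.$$
Write $n=|X|=QK$ and $f(A)=\sum_{z\in A}f(z)$.

**Step 1: Discard elements that rarely divide a random sum.** Let $V\subseteq X$ contain each element independently with probability $\pi=4\eta/n$. Start with $U=X$. As long as some $z\in U$ satisfies
$$\Pr\big[f(z)\text{ divides } f(V\cap(U\setminus\{z\}))\big]<\tfrac12,$$
delete it from $U$. This process does not depend on the outcome of $V$. Let $z_1,\dots,z_j$ be the deleted elements in order, and let $U_i$ be the set left after deleting $z_i$.

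Call $i$ *exposed* if $z_i\in V$ and $f(z_i)\nmid f(V\cap U_i)$. These two events are independent, so $i$ is exposed with probability at least $\pi/2$.

List the values $f(z_i)$ of the exposed indices in decreasing order of $i$. The elements listed before $z_i$ lie in $V\cap U_i$, so their sum divides $f(V\cap U_i)$. By transitivity, $f(z_i)$ does not divide their sum. The list is therefore a chain and has length at most $\eta$.

Taking expectations gives $j\pi/2\le\eta$, so $j\le n/2$. The final set $U$ has at least $n/2\ge t$ elements. For every $z\in U$, the value $f(z)$ divides $f(V\cap U)$ with probability at least $1/2$.

**Step 2: Find a dense family with one sum.** Call $A\subseteq U$ *absorbing* if $f(z)\mid f(A)$ for all $z\in U$. Supersets of absorbing sets are absorbing.

Let $W$ be the union of $q$ independent copies of $V\cap U$. It fails to be absorbing with probability at most $n2^{-q}\le1/8$. Since $\mathbb E|W|\le4\eta q$, it has more than $s$ elements with probability at most $1/8$. Conditioned on $|W|\le s$, padding $W$ randomly to size $s$ gives a uniform $s$-subset of $U$. Hence a uniform $s$-subset of $U$ is absorbing with probability at least $3/4$.

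Call a $t$-subset of $U$ *rich* if it contains $2a$ pairwise disjoint absorbing sets. Split a uniform $t$-subset $Y$ of $U$ randomly into $4a$ parts of size $s$. In expectation, at most $a$ parts are not absorbing. By Markov's inequality, $Y$ is rich with probability at least $1/2$.

Since $|M|\le2^\beta$, there is $\sigma\in M$ such that the family $\mathcal F$ of rich $t$-subsets with sum $\sigma$ satisfies $\Pr[Y\in\mathcal F]\ge2^{-\beta-1}$.

**Step 3: Find two cores whose sizes add up to $a$.** For $C\subseteq U$ with $|C|\le t$, put
$$\delta(C)=\Pr[Y\in\mathcal F\mid C\subseteq Y],\qquad \delta_j=\max_{|C|=j}\delta(C).$$
For $|C|<t$, the value $\delta(C)$ is the average of $\delta(C\cup\{z\})$ over $z\in U\setminus C$. Thus $2^{-\beta-1}\le\delta_0\le\dots\le\delta_t\le1$.

Call $j$ *good* if $\delta_i\le2^{i-j}\delta_j$ for all $j\le i\le t$, and *bad* otherwise. We claim that at most $\beta$ indices are bad. Take the smallest bad $j$ and an $i>j$ with $\delta_i>2^{i-j}\delta_j$. Mark the interval $[j,i)$, and repeat with the smallest bad index that is at least $i$. The marked intervals are disjoint and cover all bad indices. If their total length is $\lambda>0$, then $2^\lambda<\delta_t/\delta_0\le2^{\beta+1}$. This proves the claim.

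Among the $2\beta+1$ values $j\in\{0,\dots,a\}$, there is therefore one for which both $j$ and $a-j$ are good. Choose *cores* $C_1,C_2$ of these sizes that attain $\delta_j$ and $\delta_{a-j}$.

A *petal* of a core $C$ is a set $F\setminus C$ with $C\subseteq F\in\mathcal F$. For $E\subseteq U\setminus C$ with $|E|\le t-|C|$, a uniform petal contains $E$ with probability
$$\Pr[E\subseteq Y\mid C\subseteq Y]\cdot\frac{\delta(C\cup E)}{\delta(C)}\le\Big(\frac t{|U|}\Big)^{|E|}2^{|E|}\le\Big(\frac{4t}n\Big)^{|E|}.$$
For all other $E$ the probability is zero. So a uniform petal of either core is $n/(4t)$-spread.

**Step 4: Remove the core without subtracting it.** Fix a core $C$ and a petal $A$ of it. The set $C\cup A$ is rich and $|C|\le a$, so $A$ contains at least $a$ disjoint absorbing sets. Assigning a different one to each element of $C$ shows that $f(A)=f(C)+y$ for some $y\in M$.

For every petal $A'$ of $C$, we now have
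$$f(A)+f(A')=y+f(C)+f(A')=y+\sigma.$$
Thus $f(A)+f(A')$ does not depend on $A'$. By symmetry it does not depend on $A$ either. All pairs of petals of the same core have the same total.

**Step 5: Pack the petals.** Color $U$ independently and uniformly with $8K$ colors. Each color class keeps each element with probability
$$\frac1{8K}=\frac Q{8n}\ge\frac{C_0\log t}{n/(4t)}.$$
Divide the colors into $2K$ groups of four. In each group, assign two colors to $C_1$ and two to $C_2$. A group *succeeds* if each of its four classes contains a petal of the assigned core. By the spread lemma and a union bound, this has probability at least $0.6$. So some coloring has at least $K$ successful groups.

Each successful group gives a union of four disjoint petals, of size $2(t-j)+2(t-a+j)=\tau$. These unions are pairwise disjoint, and by Step 4 they have the same sum. ∎

### B.2 Proof of Theorem 4.2(a)

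Fix a network of capacity $b$ and height $\eta$. Let $\tau$ and $Q$ be given by Lemma 4.3 for the parameters $8b$, $8\eta$ and $q=\lceil\log m\rceil+3$.

**Lemma B.1.** *Let $R\ge0$ and $N=2Q^R$. Suppose that $6DN+2\ell\le m$ and that the network has at least $T=D-1+R$ layers. Then $S,S'$ can be chosen so that, in each layer $t\le T$, the four hubs of $G^0$ and $G^1$ have the same state.*

*Proof.* We construct families $\mathcal B_0,\dots,\mathcal B_R$, where $\mathcal B_j$ consists of $2Q^{R-j}$ disjoint nonempty subsets of $[N]$, called blocks. The family $\mathcal B_0$ consists of the singletons. Every block of $\mathcal B_{j+1}$ will be a union of $\tau$ blocks of $\mathcal B_j$.

Call $(S,S')$ *$j$-admissible* if the two sets are disjoint and each is a union of exactly $\tau^{R-j}$ blocks of $\mathcal B_j$. Such pairs exist because $\tau\le Q$. Every $(j+1)$-admissible pair is also $j$-admissible. We maintain the following invariant.

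> $(I_j)$ For each $t\le D-1+j$ there are states $\rho_t,\upsilon_t$ such that, for every $j$-admissible pair and in both graphs, the ego has state $\rho_t$ and both hubs have state $\upsilon_t$ in layer $t$.

Suppose the terminal states are fixed in this way before layer $t$. By locality, the ears deliver the same messages to all four hubs in layer $t$. The message that an arm delivers to a terminal depends only on its index and on three binary choices: whether the terminal is the ego or a hub, whether the arm is incoming or outgoing, and whether it is linked or loose.

Each aggregate at a terminal therefore has the form
$$x+\sum_{p\in Z}g(p)+\sum_{p\in[N]\setminus Z}g'(p).\tag{1}$$
Here $Z=S$ at $u$, $Z=S'$ at $u'$, and $Z=S\cup S'$ at $r$. The element $x$ and the functions $g,g'$ depend only on the first two binary choices.

If $t\le D-1$, locality gives $g=g'$, so (1) does not depend on $Z$. By induction on $t$, this proves $(I_0)$.

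Now assume $(I_j)$ with $j<R$, and let $t=D+j$. The four pairs $(g,g')$ form one function $f$ from $[N]$ to a product of eight aggregators. This product has at most $2^{8b}$ elements and height at most $8\eta$. Apply Lemma 4.3 to $X=\mathcal B_j$ and the map $B\mapsto\sum_{p\in B}f(p)$, noting that $|X|\le m\le2^{q-3}$. We obtain $2Q^{R-j-1}$ disjoint groups of $\tau$ blocks with equal sums. Let their unions form $\mathcal B_{j+1}$.

For a $(j+1)$-admissible pair, $Z$ is a union of a fixed number of new blocks, and this number is the same at $u$ and $u'$. The complement of $Z$ consists of the remaining new blocks and the fixed set of indices that lie in no new block. All new blocks have the same $g$-sum and the same $g'$-sum. So (1) is independent of the pair and of the graph, and it agrees at the two hubs. This proves $(I_{j+1})$.

Any $R$-admissible pair now satisfies the lemma. ∎

To prove the theorem, take $\ell=2$ and $R=L-D+1$, so that $T=L$. If $12DQ^R+2\ell\le m$, then Lemma B.1 gives two nodes at distance $D$ with equal final states. A correct network must therefore satisfy $12DQ^R>m-2\ell\ge m/2$, and hence
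$$Q\ge\tfrac1{24}(m/D)^{1/R}.\tag{2}$$
If $b\eta\ge m$, the theorem is immediate. Otherwise Lemma 4.3 gives $Q=O(b\eta\log^2m)$, and the theorem follows from (2). ∎

### B.3 Proof of the Lower Bounds in Theorem 4.4

Take $D=2$ and $\ell=k-4$. In $G^1$, an arm $r\leadsto u$, the ear $u\leadsto u'$ and an arm $u'\leadsto r$ form a $k$-cycle. In $G^0$, a cycle through $r$ can use neither a loose arm nor an ear, so it has length four. A correct network must give $r$ different final states in the two graphs.

Let $R\ge0$ satisfy $24Q^R+2\ell\le m$, and choose $S,S'$ by Lemma B.1, with $T=R+1$. We claim that the terminals and arms have the same states in both graphs through layer $T+\ell$.

Assume this holds before layer $t\le T+\ell$. Only the messages from the ears could create a difference. By locality, such a message depends on the earlier states of the receiving hub, which agree by induction. It also depends on the states of the far hub in layers up to $t-\ell\le T$, which agree by Lemma B.1. This proves the claim.

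The messages to $r$ in layer $t$ depend only on earlier states of $r$ and on hub states in layers up to $t-2$. So $r$ has the same state in both graphs through layer
$$T+\ell+2=R+k-1.$$

For $R=0$, the size condition reads $2k+16\le m$, which holds. This excludes networks with $k-1$ layers, and by adding idle layers it excludes all shallower ones. For $R=L-k+1\ge1$, correctness forces $24Q^R>m-2\ell\ge m/2$. This gives (2) with $D=2$, and part (a) follows as before. ∎

### B.4 Proof of Theorem 4.2(b)

**The IDs.** As in Egressy et al., an ID extends a parent's ID by a port number. Put $x(r)=1$. Along an edge between $v'$ and $v$, the node $v'$ proposes to $v$ the number
$$(2m+1)\,x(v')+p.$$
If the edge leaves $v'$, then $p$ is its outgoing port at $v'$. Otherwise $p$ is $m$ plus its incoming port at $v'$.

Suppose each node at distance $d\in[D]$ accepts a proposal from some node at distance $d-1$. Division with remainder by $2m+1$ recovers the parent's ID, the direction and the port. By induction on their value, the IDs are therefore distinct. They are all smaller than $(2m+1)^{D+1}$. It remains to select one proposal.

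**The aggregator.** Let $w=\lceil m^{1/R}/\eta\rceil$ and $P=(2m+1)^{D+2}$. On $M=[\eta]\times(\mathbb Z_P^2)^w$, define
$$(i,y)+(i',y')=\begin{cases}(i,y)&\text{if }i<i',\\(i,y+y')&\text{if }i=i',\\(i',y')&\text{if }i>i'.\end{cases}$$
A sum in $M$ keeps the smallest level and adds the vectors at that level. This is a commutative monoid with identity $(\eta,0)$. We have $(i,y)\mid(i',y')$ exactly when $i'\le i$, so its height is $\eta$. Also $\log|M|=O_D(w\log m)$. For $\eta=1$ it is an ordinary sum.

**The search.** Since $(\eta w)^R\ge m$, every port number can be written with $R$ digits from $[\eta]\times[w]$. For a node $v$ at distance $d\in[D]$, a *candidate* is an edge joining $v$ to a node at distance $d-1$.

Separately in each direction, $v$ fixes one digit in each of the layers $d,\dots,d+R-1$. A candidate takes part if its port at $v$ agrees with the digits fixed so far. If its next digit is $(i,j)$, it sends level $i$, with $(1,y)$ in slot $j$ and zeros elsewhere. Here $y$ is its proposal in the last of these layers, and $y=0$ before that. All other edges send the identity.

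If the direction has a candidate, the aggregate has a nonzero counter. The node fixes the digit given by the aggregate's level and its first nonzero slot. At least one candidate then remains.

Each node learns its distance $d$ in layer $d$, when it first receives a nonzero counter. An edge can recognize itself as a candidate from the states of its endpoints. Either both distances are recorded, or only the nearer endpoint has recorded one.

By induction, nodes at distance $d-1$ have their IDs by layer $d+R-2$. In layer $d+R-1$, the edges in the chosen slot share their whole port number, so they are parallel and carry the same proposal $y$. The slot holds $(\mu,\mu y)$ with $1\le\mu\le m$, and $v$ recovers $y$. It accepts the incoming proposal if there is one, and the outgoing proposal otherwise.

Thus **a node at distance $d$ has its ID by layer $d+R-1$**, which is at most $L$. ∎

For $R=1$, an ordinary minimum over the proposals achieves the same timing with capacity $O_D(\log m)$. This is the algorithm of Egressy et al.

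### B.5 Proof of Theorem 4.4(b)

Assign IDs within distance $k-1$ as in B.4. Define
$$\Phi=\sum_{r=v_0\to v_1\to\dots\to v_k=r}\ \ \prod_{0\le i<j<k}\big(x(v_i)-x(v_j)\big)^2,\tag{3}$$
where the sum runs over closed directed walks, viewed as sequences of edges. Every term is nonnegative, and it is positive exactly when the walk is a cycle. So it suffices to compute $\Phi$ at $r$.

Substitute $x(v_0)=1$ and expand the product into $O_k(1)$ monomials $\prod_{i=1}^{k-1}x(v_i)^{\alpha_i}$. For each monomial, put
$$y_0(v)=\mathbf 1[v=r],\qquad y_i(v)=x(v)^{\alpha_i}\sum_{e=(v',v)}y_{i-1}(v')\quad(1\le i<k).$$

Compute $y_i$ in layer $i+R-1$. If the sum at $v$ is zero, set $y_i(v)=0$. Otherwise $v$ is within distance $i$ of $r$, so its ID is available in that layer's update. In layer $k+R-1=L$, the ego adds $y_{k-1}$ over its incoming edges and combines the monomials to obtain $\Phi$.

All these integers have $O_k(\log m)$ bits. Their sums are taken in a group that runs alongside the ID aggregator, so the height does not increase. Using the minimum for the IDs, with $R=1$, gives the last assertion. ∎

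### B.6 Proof of Proposition 4.1

Degrees are sums of ones. The fan-in or fan-out exceeds a threshold exactly when some local port number in that direction does, and a sum can count such edges.

In layer 1, each neighbor of $r$ adds $(1,y)$ over its edges to $r$ in each direction, where $y$ is the proposal from B.4. It obtains its ID by division. Put $x(v)=0$ for all nodes at distance at least two. If one of two nodes is $r$ or a neighbor of $r$, then the two are equal exactly when their $x$-values are equal.

For $k\le4$, every pair in (3) contains such a node. For $k=5$, the only possible exception is $(v_2,v_3)$. These two nodes differ because there are no loops, so we omit their factor. The computation of B.5 with $R=1$ and the convention $0^0=1$ now detects $k$-cycles in $k$ layers.

The ego is the sink of a scatter-gather pattern exactly when some $v\ne r$ has edges to two distinct incoming neighbors of $r$. It is a sink of a directed $K_{2,2}$ exactly when some $v\ne r$ has edges from two such neighbors.

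In layer 2, each $v\ne r$ adds $(1,x,x^2)$ over the relevant edges, where $x$ is the ID at the other end. Call the result $(s_0,s_1,s_2)$. By the equality case of Cauchy–Schwarz, two distinct IDs occur exactly when $s_0s_2>s_1^2$. Two more layers of sums carry this flag to $r$. ∎

### B.7 Proofs of Corollaries 5.1–5.3

**Corollary 5.1.** Apply Theorem 4.4 with $\eta=1$, for which the construction uses only sums. If $b$ is polylogarithmic in $m$, part (a) gives $R=\Omega(\log m/\log\log m)$. Conversely, $R=\lceil\log m/\log\log m\rceil$ gives capacity $O_k(\log^2m)$ in part (b). ∎

**Corollary 5.2.** A minimum or maximum of $p$-bit integers can be read from $2^p$ counters, one for each value. So the network is simulated by a sum network with the same number of layers and capacity $O(w2^p\log m)$. Apply Theorem 4.4(a). ∎

**Corollary 5.3.** Let $s$ be the number of weights and biases, and put $\Delta=3dL$. Simulate the network while storing each value as a formal integer polynomial in these $s$ parameters. A ReLU keeps its polynomial or replaces it by zero, according to the sign of its real value. Our model permits this, since local functions are arbitrary.

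Every computation path passes through at most $\Delta$ affine maps and $L$ aggregations. Each polynomial therefore has degree at most $\Delta$, and there are at most $(s+1)^\Delta$ possible monomials. The inputs are at most $m$. An affine map multiplies a bound on the sum of absolute coefficients by at most $s+1$, and an aggregation multiplies it by at most $m$. So all coefficients have absolute value at most $(s+1)^\Delta m^{L+1}$.

A message has at most $s$ coordinates, and aggregation adds coefficient vectors. The simulation is thus a sum network of capacity $O_{d,L}((s+1)^{\Delta+2}\log m)$. Theorem 4.4(a) gives
$$(s+1)^{\Delta+2}=\Omega_{d,L}\big(m^{1/(L-k+1)}/\log^3m\big),$$
and hence $s=m^{\Omega(1)}$. ∎
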